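# Twin Scenes and Uniqueness in Multistatic Interferometric Imaging of Extended Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when the cross-correlations recorded by a multistatic system with one transmitter identify an extended target, with no pixel grid imposed. We first work under the Born and far-field approximations, with a continuous aperture. Essentially different scenes with identical correlations, which we call twins, exist if and only if the bistatic look vectors annihilate a polynomial with exactly two homogeneous components. For real scenes and a ring of receivers, this happens precisely when the transmitter has the elevation of the receivers, which is the configuration studied by Yonel, Son and Yazici [1]. We list all twins of this configuration. For real scenes of positive mean, we show that the correlations of $N$ receivers on this ring determine as many moments as the coherent data if $N$ is odd, and one order fewer if $N$ is even. Finally, we prove that multiple scattering removes the ambiguity. For lossless planar media, the correlations determine the coherent far field. For dielectrics with finitely many nonscattering wavenumbers, they do so even when the transmitted power spectrum is unknown.

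## I. Introduction

### A. Motivation and Objective

In this paper, we ask what a multistatic system loses about an extended target when it keeps only the pairwise correlations of its received signals. Signals are correlated at equal frequencies, so one phase is lost at every frequency. The question is whether the existence of an underlying scene forces these phases.

Yonel, Son and Yazici [1] formulate this problem for a continuous reflectivity function. They then pass to a grid of point scatterers and study recovery by Generalized Wirtinger Flow [2]. Their receivers lie on a circular arc and share the elevation of the transmitter. We use their measurement model, but none of their estimates.

Without the grid, this model is not injective. For any real bump function $h$ and any $\beta>0$, the real scenes
$$\nabla^2h+2\beta\,\partial_1h\qquad\text{and}\qquad\nabla^2h-2\beta\,\partial_1h \tag{1}$$
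have the same correlations for every pair of receivers at every frequency. Their coherent data differ, and $\beta$ can be chosen to make them orthogonal. Our objective is to explain this example fully, and we obtain four results.

First, we characterize the apertures that admit such ambiguities by a single integer (Theorem 1). Secondly, we find all ambiguous pairs (Theorem 2). In the geometry of [1], they all arise by iterating (1) with complex coefficients, and each scene has finitely many twins. Thirdly, we find the exact order of moments that $N$ receivers determine (Theorem 3). Lastly, we show that the ambiguity is caused by the Born approximation (Theorems 4 and 5).

### B. Related Work and Advantages of Our Approach

*1) Interferometric Inversion and Blind Deconvolution:* Demanet and Jugnon [3] prove recovery when the correlated pairs form a connected graph. In our problem the graph has one component per frequency. Finite channels driven by a common unknown input are identifiable when they have no common zeros [4]. The result closest to Theorem 2 is due to Usevich, Flamant, Clausel and Brie [5], who enumerate all polynomial channels with given correlations by reflecting common zeros. Guarantees for generic finite-dimensional models are given in [6], [7].

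In [4], [5] the channels are unrelated to one another, and the criterion is a condition on the unknown. Our channels are slices of a single Fourier transform, and reflected channels need not come from any scene. We decide when they do. The resulting criterion involves only the antenna geometry and covers every compactly supported scene.

*2) Phase Retrieval and Tomography:* Reflection of zeros or factors is the classical source of ambiguity in phase retrieval [8], [9], and (1) is an instance of it. The factors that arise on the ring are complex-frequency versions of Devaney's nonscattering objects [10]. Taylor expansion at zero frequency has been used to study injectivity sets [11] and tomography with unknown view angles [12], [13], and we borrow this idea. The passage from moments to shapes in Corollary 2 is classical; see [14].

*3) Scattering Beyond the Born Approximation:* The use of unitarity to recover a phase goes back at least to [15]. Passing to the reciprocal of an amplitude, whose remaining freedom consists of real poles, is the idea of Castillejo, Dalitz and Dyson [16]. Analyticity and positivity of the forward amplitude underlie the sum rules of [17]. In Theorem 5, we exclude the additional poles by an estimate in the shadow of the target. Uniqueness theorems for phaseless far fields use superposed incident waves or a reference object [18], [19]. With correlations, we need only one incident direction and no reference.

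### C. Organization of the Paper

Section II sets up the measurements. Section III states the results, and Section IV illustrates them in closed form. Section V discusses their limits. The longer proofs are in the Appendix.

## II. Signal Model

### A. Received Data Model

A *scene* is a compactly supported complex distribution $\rho$ on $\mathbb R^2$. Its Fourier transform $\hat\rho(\xi)=\int e^{-i\xi\cdot x}\rho(x)\,dx$ is entire on $\mathbb C^2$. We call $\hat\rho(0)$ its *mean*, and we write $D=-i\nabla$.

The *look vector* $v$ of a receiver is the ground projection of $\hat{\mathbf a}^r+\hat{\mathbf a}^t$, the sum of the unit vectors pointing to the receiver and to the transmitter. Let $V\subset\mathbb R^2$ be the set of look vectors. After known amplitudes and delays are removed, the Born and far-field model of [1] is
$$f_v(k)=\hat\rho(kv),\qquad v\in V,\quad k\in I. \tag{2}$$
Here $k$ is the wavenumber, and the band $I\subset(0,\infty)$ is a nonempty open interval.

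Suppose that the receivers lie on a ring at elevation $\phi_r\in[0,\pi/2)$, and that the transmitter has azimuth $0$ and elevation $\phi_t\in[0,\pi/2]$. Absorbing $\cos\phi_r$ into $k$, we get $v=(c+\cos\theta,\sin\theta)$ with $c=\cos\phi_t/\cos\phi_r$. Thus $V$ lies on the circle
$$\Gamma_c=\{v:\ |v|^2-2cv_1+c^2-1=0\}. \tag{3}$$
Assumption 3 of [1] is the case $c=1$.

### B. Correlated Measurements

The data are
$$d_{v,v'}(k)=f_v(k)\overline{f_{v'}(k)},\qquad v\ne v'\in V,\quad k\in I. \tag{4}$$
Two scenes are *twins* if they have the same data (4) and do not differ by a constant phase factor.

A *Kronecker scene* is a finite-rank kernel $X=\sum_{j,l}B_{jl}\,\rho_j\otimes\overline{\rho_l}$. The lifted forward map is
$$\mathcal F(X)(v,v',k)=\sum_{j,l}B_{jl}\,\hat\rho_j(kv)\overline{\hat\rho_l(kv')}. \tag{5}$$
We call $X$ positive semi-definite (PSD) if it can be written as $\sum_j\rho_j\otimes\overline{\rho_j}$. The data (4) equal $\mathcal F(\rho\otimes\bar\rho)$.

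## III. Uniqueness in Multistatic Interferometric Imaging

Lemma 1 and Sections III-A and III-B concern continuous apertures, in the following sense.

**Assumption 1.** The set $V$ is nonempty, and no nonempty relatively open subset of $V$ lies on a line through the origin.

Every arc of $\Gamma_c$ satisfies this assumption. It implies that $V$ has no isolated points, so the data extend to $v=v'$ by continuity. It also implies that removing finitely many lines through the origin leaves a dense subset of $V$. In particular, no nonzero homogeneous polynomial vanishes on $V$.

**Definition 1.** The *index* $\nu(V)$ is the least number of nonzero homogeneous components of a nonzero polynomial that vanishes on $V$. If there is no such polynomial, then $\nu(V)=\infty$.

Under Assumption 1, we have $\nu(V)\ge2$. The next lemma connects the index to the measurements.

**Lemma 1.** *Let $\rho_1,\dots,\rho_n$ be linearly independent scenes with $n<\nu(V)$. Then the functions $v\mapsto\hat\rho_j(kv)$ are linearly independent on $V$ for all $k$ outside a discrete set.*

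*Proof:* See Appendix A. ∎

The case $n=1$ shows that the coherent data (2) always determine the scene. Any ambiguity is therefore created by correlating.

### A. Apertures That Admit Twins

**Theorem 1 (Uniqueness Criterion).** *Under Assumption 1, the following hold.*

1. *If $\nu(V)=2$, there are smooth twins supported in any given disc.*
2. *If $\nu(V)\ge3$, there are no twins. More generally, if $X$ and $Y$ are PSD Kronecker scenes with $\mathcal F(X)=\mathcal F(Y)$ and $\operatorname{rank}X\le\nu(V)-2$, then $X=Y$.*
3. *The map $\mathcal F$ is injective on all Kronecker scenes if and only if $\nu(V)=\infty$.*

*Proof:* See Appendix B. ∎

*Remark 1.* A design goal of [1] is a lifted map that is underdetermined and yet identifies every rank-one PSD input. Without a grid, the apertures with this property are exactly those with $3\le\nu(V)<\infty$.

### B. Classification of Twins

Suppose that $\nu(V)=2$. Then $P=Q$ on $V$ for some coprime real homogeneous polynomials with $r=\deg P-\deg Q>0$. We fix such a pair with $r$ as small as possible.

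**Theorem 2 (Structure of Twins).** *Let Assumption 1 hold with $\nu(V)=2$, and let $\rho\neq0$ be a scene.*

1. *A scene $\sigma$ has the correlations of $\rho$ if and only if*
$$\hat\sigma=G(P/Q)\,\hat\rho\quad\text{on }\{Q\ne0\} \tag{6}$$
*for a meromorphic function $G$ on $\mathbb C$ with $|G|=1$ on $\mathbb R$.*
2. *There is a pair of real twins if and only if $r$ is odd.*
3. *If $Q$ is not constant, then (6) is equivalent to*
$$\hat\rho=\hat h\prod_{j=1}^J(P-a_jQ),\qquad\hat\sigma=\gamma\,\hat h\prod_{j=1}^J(P-\bar a_jQ), \tag{7}$$
*where $h$ is a scene, $|\gamma|=1$, $J\ge0$ and $a_j\in\mathbb C\setminus\mathbb R$. If $\hat\rho$ vanishes to order exactly $\ell$ at the origin, then at most $2^{\lfloor\ell/\deg Q\rfloor}$ scenes have the correlations of $\rho$, up to constant phase.*

*Proof:* See Appendix C. ∎

We now specialize to a ring of receivers.

**Corollary 1 (Ring Apertures).** *Let $V$ be an arc of $\Gamma_c$.*

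1. *If $c\notin\{0,1\}$, there are no twins.*
2. *If $c=0$, twins exist, but no two real scenes are twins.*
3. *If $c=1$, two scenes have the same correlations if and only if*
$$\rho=\prod_{j=1}^J(\nabla^2+b_j\partial_1)\,h,\qquad\sigma=\gamma\prod_{j=1}^J(\nabla^2-\bar b_j\partial_1)\,h, \tag{8}$$
*where $h$ is a scene, $|\gamma|=1$, $J\ge0$ and $\operatorname{Re}b_j\ne0$. If the first nonzero moment of $\rho$ has order $\ell$, then at most $2^\ell$ scenes share its correlations, up to constant phase. Real scenes attain this bound for every $\ell$.*

*Proof:* Let $c\notin\{0,1\}$, and suppose that $\nu(V)=2$. By analyticity, $P=Q$ on all of $\Gamma_c$. For a unit vector $e$ near $(1,0)$, the line $\mathbb Re$ meets $\Gamma_c$ at $t_\pm e$, where
$$t_\pm=ce_1\pm\sqrt{c^2e_1^2+1-c^2}\ne0.$$
Choose $e$ with $P(e)\neq0$. Then $t_+^r=Q(e)/P(e)=t_-^r$, so $t_+=\pm t_-$. This is false, because the square root and $ce_1$ are both nonzero. Hence $\nu(V)=3$, and Theorem 1 applies.

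For $c=0$, we have $|v|^2=1$ on $V$. Appendix C shows that $|\xi|^2$ is then a power of $P/Q$. Since $|\xi|^2$ is not a square, $r=2$.

For $c=1$, we have $P=|\xi|^2$, $Q=2\xi_1$ and $r=1$. Then (7) becomes (8) with $b_j=-2ia_j$. If $h$ is real with nonzero mean, the $2^\ell$ scenes $\prod_{j=1}^\ell(\nabla^2\pm j\partial_1)h$, with independent signs, attain the bound. ∎

*Remark 2.* For $c=1$, a scene with nonzero mean has no twin. Neither does a finite sum of point scatterers. Indeed, suppose that such a nonzero sum equals $(\nabla^2+b\partial_1)h$ for a scene $h$. Away from the points, $h$ is analytic by ellipticity, and hence zero. So $h$ is supported on the points, and the sum has order at least two, a contradiction. This is why twins do not show up in the grid model of [1].

### C. Finitely Many Receivers

Let $V$ now consist of $N$ distinct points of $\Gamma_1\setminus\{0\}$. These points are pairwise nonparallel. A nonzero homogeneous polynomial vanishing on them therefore has degree at least $N$, and degree $N$ occurs. Consequently, the coherent data determine the moments $\int x^\alpha\rho$ up to order $N-1$ and not up to order $N$. The cost of correlating depends only on the parity of $N$.

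**Theorem 3 (Moments from $N$ Receivers).** *Let $N\ge3$, and put*
$$n_N=\begin{cases}N-1,&N\text{ odd},\\ N-2,&N\text{ even}.\end{cases}$$
*Two real scenes with positive means and equal correlations have equal moments up to order $n_N$. For every placement of the receivers, the conclusion fails at order $n_N+1$.*

*Proof:* See Appendix D. ∎

**Corollary 2 (Exact Recovery of Shapes).** *Let $p$ be a real polynomial of degree at most $2J$ such that $\{p>0\}$ is bounded and nonempty. The correlations of any $2J+1$ receivers on $\Gamma_1\setminus\{0\}$ determine the indicator function $\rho$ of this set among all scenes with values in $[0,1]$. This applies in particular to any union of $J$ disjoint filled ellipses.*

*Proof:* If $\sigma$ has the same data, then $\sigma\ne0$, so its mean is positive. Theorem 3 gives $\int p\,(\rho-\sigma)=0$. The integrand is nonnegative, so $\sigma=\rho$ almost everywhere. For ellipses $\{q_j<0\}$, take $p=-\prod_jq_j$. ∎

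### D. Multiple Scattering

The case $c=1$ is the linearization of planar Helmholtz scattering. Let $\rho$ be a real, bounded, compactly supported contrast. The total field solves
$$u=e^{-ikx_1}+k^2\,\Phi_k*(\rho u),\qquad\Phi_k(x)=\tfrac i4H_0^{(1)}(k|x|). \tag{9}$$
Up to a known factor, the far field in the direction $e_\theta=(\cos\theta,\sin\theta)$ is
$$f^\rho_\theta(k)=\int e^{-ik\,e_\theta\cdot x}\rho(x)u(x)\,dx. \tag{10}$$
Replacing $u$ by the incident wave gives (2) on $\Gamma_1$. We now keep the exact field and measure $d^\rho_{\theta,\theta'}=f^\rho_\theta\overline{f^\rho_{\theta'}}$ for $\theta\ne\theta'$ in an open arc and $k\in I$.

**Theorem 4 (Known Power Spectrum).** *If two real, bounded, compactly supported contrasts satisfy $d^\rho=d^\sigma$, then $f^\rho_\theta(k)=f^\sigma_\theta(k)$ for all $\theta$ and all $k>0$.*

*Proof:* See Appendix E. ∎

Thus correlating loses nothing in the exact model, not even the global sign.

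A transmitter of opportunity may also have an unknown power spectrum, which multiplies the data by an unknown positive function of $k$. We call a bounded, compactly supported contrast a *dielectric* if it is nonnegative and exceeds a positive constant on some disc. We call $k>0$ *nonscattering* for $\rho$ if $f^\rho_\theta(k)=0$ for all $\theta$.

**Theorem 5 (Unknown Power Spectrum).** *Let $\rho$ be a dielectric with finitely many nonscattering wavenumbers, and let $\sigma$ be any dielectric. Suppose that $d^\sigma=p(k)\,d^\rho$ for some function $p:I\to(0,\infty)$. Then $f^\rho_\theta(k)=f^\sigma_\theta(k)$ for all $\theta$ and all $k>0$. In particular, $p(k)=1$ unless $k$ is nonscattering.*

*Proof:* See Appendix F. ∎

*Remark 3.* Theorem 5 has no counterpart in the Born model, where $\sigma=2\rho$ and $p=4$ satisfy its hypothesis on the data.

**Corollary 3 (Polygonal Targets).** *Among convex polygons with constant positive contrast, the shape is determined by the correlations on one arc and one band, for a single transmitter of unknown waveform that does not vanish on the band.*

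*Proof:* Elschner and Hu prove that such a target has no nonscattering wavenumbers, and that one far-field pattern determines its shape within this class [20, Theorem 2.1 and Corollary 2.1]. Theorem 5 supplies the far-field pattern. ∎

## IV. Worked Examples

### A. Effect of Transmitter Elevation

Let $\rho_\pm$ be the scenes in (1), with $h\in C_c^\infty$ real and nonzero. Since
$$\langle\rho_+,\rho_-\rangle=\|\nabla^2h\|_2^2-4\beta^2\|\partial_1h\|_2^2,$$
one value of $\beta>0$ makes them orthogonal. Their received signals are
$$\hat\rho_\pm(kv)=-k\,(k|v|^2\mp2i\beta v_1)\,\hat h(kv). \tag{11}$$
On $\Gamma_1$, this equals $-2kv_1(k\mp i\beta)\hat h(kv)$. The two signals differ by an all-pass filter common to all receivers, so their correlations coincide.

On $\Gamma_c$, (3) and (11) give
$$d^+_{v,v'}-d^-_{v,v'}=4i\beta k^3(1-c^2)(v_1'-v_1)\,\hat h(kv)\overline{\hat h(kv')}.$$
Suppose that $c\ge1$ and that both azimuths lie in $[-\pi/2,\pi/2]$. Then $|v|^2\ge2$, $v_1'\ge1$ and $|v_1'-v_1|\le1$. By (11), we also have $|d^+_{v,v'}|\ge2\beta k^3|v|^2v_1'\,|\hat h(kv)\hat h(kv')|$. Hence
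$$|d^+_{v,v'}-d^-_{v,v'}|\le(c^2-1)\,|d^+_{v,v'}|.$$
The antenna positions used in the simulations of [1] give $c^2-1\approx3.7\times10^{-4}$. Uniqueness holds for a continuous arc at those elevations. However, on the half ring facing the transmitter, two orthogonal scenes have far-field correlations that agree to within $0.04\%$.

### B. Effect of Number of Receivers

By Corollary 2, three receivers determine an ellipse among all scenes with values in $[0,1]$. Two receivers do not. Translating the scene by $z$ multiplies $d_{v,v'}$ by $e^{-ik(v-v')\cdot z}$, which equals $1$ whenever $z\perp v-v'$.

## V. Conclusion

In this paper, we determined the ambiguities that correlation introduces into multistatic imaging of extended targets. In the Born model, they exist exactly for apertures of index two. For real scenes on a ring, this singles out a transmitter at the elevation of the receivers, and (8) lists all the twins. For lossless planar media, the exact wave equation removes the ambiguity.

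Our uniqueness results assume noiseless far-field data on a continuous band. They use analytic continuation and make no claim of stability. We do not know whether the condition on nonscattering wavenumbers can be dropped from Theorem 5, or what replaces the index for antennas at finite range.

## Appendix

### A. Proof of Lemma 1

The claim depends only on the span of the scenes. Filter this span by the order of vanishing of the Fourier transform at the origin, and choose a basis adapted to the filtration. We may then assume that the lowest-order homogeneous Taylor terms $A_1,\dots,A_n$ of $\hat\rho_1,\dots,\hat\rho_n$ are linearly independent.

A nontrivial combination of the $A_j$ has at most $n<\nu(V)$ homogeneous components, so it does not vanish on $V$. Hence there are $v^1,\dots,v^n\in V$ with $\det[A_j(v^i)]\ne0$. As $k\to0$,
$$\det[\hat\rho_j(kv^i)]=k^{\sum_j\deg A_j}\left(\det[A_j(v^i)]+O(k)\right).$$
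The left-hand side is therefore a nonzero entire function of $k$, and its zeros are discrete. ∎

### B. Proof of Theorem 1

*Part 1.* Taking the real or imaginary part of a polynomial that attains the index, we find nonzero real homogeneous $P,Q$, of degrees $p\ne q$, with $P=Q$ on $V$. For a nonzero $h\in C_c^\infty$ supported in the given disc, put $\rho_\pm=(P(D)\pm iQ(D))h$. Then
$$\hat\rho_\pm(kv)=(k^p\pm ik^q)\,P(v)\,\hat h(kv).$$
The two prefactors have equal modulus, so the correlations agree. The scenes are not proportional, because $P$ and $Q$ are linearly independent.

*Part 2.* Write $X=\sum_{j=1}^n\rho_j\otimes\overline{\rho_j}$ with independent $\rho_j$, and $Y=\sum_l\sigma_l\otimes\overline{\sigma_l}$. For $k\in I$ and any finitely supported weights $\alpha_v$ on $V$, equality of the data gives
$$\sum_j\Big|\sum_v\alpha_v\hat\rho_j(kv)\Big|^2=\sum_l\Big|\sum_v\alpha_v\hat\sigma_l(kv)\Big|^2.$$
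Weights that annihilate every $\hat\rho_j(k\,\cdot)$ therefore annihilate every $\hat\sigma_l(k\,\cdot)$. So each $\hat\sigma_l(k\,\cdot)$ lies in the span of the $\hat\rho_j(k\,\cdot)$, for all $k\in I$.

Since $n+1<\nu(V)$, Lemma 1 shows that each $\sigma_l$ lies in the span of the $\rho_j$. Hence $X-Y=\sum B_{jl}\,\rho_j\otimes\overline{\rho_l}$ for some matrix $B$. Evaluating (5) at a $k\in I$ where the $\hat\rho_j(k\,\cdot)$ are independent gives $B=0$.

*Part 3.* If $\nu(V)=\infty$, the last step of Part 2 applies to any Kronecker scene in the null space of $\mathcal F$.

Conversely, suppose that a nonzero polynomial vanishes on $V$. Then the restrictions to $V$ of polynomials of degree at most $q$ form a space $E_q$ of dimension $O(q)$. The homogeneous polynomials of degree $q$ in $(\xi,\eta)\in\mathbb C^4$ form a space of dimension $\binom{q+3}{3}$. Their restrictions to $V\times V$ lie in $E_q\otimes E_q$, which has dimension $O(q^2)$.

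For large $q$, some nonzero homogeneous $S=\sum S_{\alpha\beta}\xi^\alpha\eta^\beta$ therefore vanishes on $V\times V$. For a nonzero scene $h$, the kernel $X=\sum S_{\alpha\beta}\,D^\alpha h\otimes\overline{D^\beta h}$ is nonzero, and
$$\mathcal F(X)=k^qS(v,v')\,\hat h(kv)\overline{\hat h(kv')}=0.$$
∎

### C. Proof of Theorem 2

Let $\mathcal G$ be the multiplicative group of homogeneous rational functions that equal $1$ on $V$ outside finitely many lines through the origin. The degree is a homomorphism from $\mathcal G$ to $\mathbb Z$. It is injective: if $A_1/A_2\in\mathcal G$ has degree zero, then the homogeneous polynomial $A_1-A_2$ vanishes on $V$, and so it is zero.

Since $\nu(V)=2$, the group is nontrivial. It therefore has a unique generator $H$ of positive degree. Conjugating coefficients preserves $\mathcal G$ and degrees, so $H$ is real. By Assumption 1, its reduced numerator and denominator agree on all of $V$. Thus $H=P/Q$ and $\deg H=r$.

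*Part 1.* If (6) holds, then $\hat\sigma(kv)=G(k^r)\hat\rho(kv)$ on a dense subset of $V$, and hence on $V$. So the correlations agree.

Conversely, suppose that they agree. By Lemma 1, there is $v'\in V$ with $\hat\rho(kv')\not\equiv0$. Put $g(k)=\hat\sigma(kv')/\hat\rho(kv')$. Equality of $d_{v',v'}$ gives $|g|=1$ on $I$. Equality of $d_{v,v'}$, followed by analytic continuation in $k$, then gives
$$\hat\sigma(kv)=g(k)\,\hat\rho(kv),\qquad v\in V. \tag{12}$$

Let $A$ be the lowest-order homogeneous term of $\hat\rho$. When $A(\xi)\ne0$, division of power series gives, for small $k\neq0$,
$$\frac{\hat\sigma(k\xi)}{\hat\rho(k\xi)}=\sum_jR_j(\xi)\,k^j.$$
Each $R_j$ is a rational function, homogeneous of degree $j$, with a power of $A$ as denominator. Let $\sum_jg_jk^j$ be the Laurent series of $g$ at $0$. By (12), we have $R_j=g_j$ on $V\setminus\{A=0\}$.

If $g_j=0$, the numerator of $R_j$ vanishes on $V$, so $R_j=0$. If $g_j\ne0$, then $R_j/g_j\in\mathcal G$, so $r$ divides $j$ and $R_j=g_jH^{j/r}$. It follows that $g(k)=G(k^r)$ for a meromorphic function $G$ on $\mathbb C$, and that
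$$\hat\sigma(k\xi)=G\big(k^rH(\xi)\big)\,\hat\rho(k\xi)$$
whenever $(APQ)(\xi)\ne0$. This holds first for small $k$, and then for all $k$ by continuation. Setting $k=1$ gives (6).

Finally, $|G|=1$ on a real interval. Hence $G(z)\overline{G(\bar z)}\equiv1$, and $|G|=1$ on $\mathbb R$.

*Part 2.* If $r$ is odd and $h\neq0$ is real, the twins $i^{\deg P}(P(D)\pm iQ(D))h$ are real.

Suppose that $r$ is even and that $\rho,\sigma$ are real with equal correlations. For real $\xi$, replacing $\xi$ by $-\xi$ conjugates $\hat\sigma/\hat\rho$ and fixes $H$. So $G$ is real and unimodular on an interval. Hence $G$ is the constant $1$ or $-1$.

*Part 3.* Clearly (7) implies (6). For the converse, note that the coprime binary forms $P$ and $Q$ have no common zero in $\mathbb C^2\setminus\{0\}$. Choose $\xi^0\ne0$ with $Q(\xi^0)=0$, and a complex line through $\xi^0$ on which $Q\hat\rho\not\equiv0$.

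On this line, $H$ has a pole at $\xi^0$. It therefore maps small punctured neighborhoods of $\xi^0$ onto punctured neighborhoods of $\infty$. On the same line, $G(H)=\hat\sigma/\hat\rho$ has a limit at $\xi^0$ in the Riemann sphere. So $G$ has a limit at $\infty$ and is rational. Since it is unimodular on $\mathbb R$,
$$G(z)=\gamma\prod_{j=1}^J\frac{z-\bar a_j}{z-a_j},\qquad|\gamma|=1,\quad a_j\ne\bar a_l\ \text{ for all }j,l.$$
Then (6) reads
$$\frac{\hat\rho}{\prod_j(P-a_jQ)}=\frac{\hat\sigma}{\gamma\prod_j(P-\bar a_jQ)}. \tag{13}$$
For $a\ne b$, the polynomials $P-aQ$ and $P-bQ$ vanish together only at the origin. The function (13) is therefore holomorphic on $\mathbb C^2\setminus\{0\}$, and it is entire by Hartogs' theorem.

We now use the division theorem [21, Theorem 7.3.2]: if the quotient of the Fourier transform of a compactly supported distribution by a nonzero polynomial is entire, then it is the Fourier transform of a compactly supported distribution. This gives $h$ and proves (7).

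To count the scenes, for nonreal $a$ let $n(a)$ be the largest integer $n$ such that $\hat\rho/(P-aQ)^n$ is entire. By the same use of Hartogs' theorem, $\hat\rho$ is divisible by $\prod_a(P-aQ)^{n(a)}$ over any finite set of values $a$. Each $P-aQ$ vanishes to order $\deg Q$ at the origin, so $\sum_an(a)\le\ell/\deg Q$.

Up to $\gamma$, the scene $\sigma$ is determined by the multiset $\{a_j\}$, in which $a$ occurs at most $n(a)$ times. The number of such multisets is $\prod_a(1+n(a))\le2^{\lfloor\ell/\deg Q\rfloor}$. ∎

### D. Proof of Theorem 3

Since the means are positive, no received signal vanishes identically. For three distinct receivers, we have
$$d_{v,v'}\,d_{v'',v}=|f_v|^2\,d_{v'',v'},$$
so the data determine $|f_v|$ on $I$. As in Appendix C, we obtain (12) with $g$ meromorphic and $|g|=1$ on $\mathbb R$.

Positivity of the means gives $g(0)=1$. Since the scenes are real, $g(-k)=\overline{g(k)}=1/g(k)$ for real $k$. Thus $\log g$ is odd near $0$.

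Near the origin, write
$$\log(\hat\sigma/\hat\rho)=\sum_{j\ge1}i^jC_j,$$
where $C_j$ is a homogeneous polynomial of degree $j$. Each $C_j$ is real, because the scenes are. By (12), $C_j$ takes a constant value $\gamma_j$ on $V$, and $\gamma_j=0$ for even $j$.

Parametrize $\Gamma_1\setminus\{0\}$ by $v=2(1,t)/(1+t^2)$, $t\in\mathbb R$. Then the real polynomial
$$\gamma_j(1+t^2)^j-2^jC_j(1,t) \tag{14}$$
vanishes at $N$ distinct real points.

Let $j\le N-2$ be odd. By Rolle's theorem, the $(j+1)$-th derivative of (14) has a real zero. This derivative is $\gamma_j$ times the $(j+1)$-th derivative of $(1+t^2)^j$. Since $j+1$ is even and at most $2j$, the latter is an even polynomial with nonnegative coefficients and positive constant term. It has no real zero, so $\gamma_j=0$.

We conclude that $\gamma_j=0$ for every $j\le n_N$. For such $j$, the polynomial $C_j(1,t)$ has degree less than $N$ and has $N$ zeros, so $C_j=0$. Hence $\hat\sigma-\hat\rho=O(|\xi|^{n_N+1})$, which is the claim.

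For sharpness, note that $n=n_N+1$ is odd and $n\ge N-1$. By interpolation in $t$, there is a real homogeneous polynomial $C$ of degree $n$ with $C=1$ on $V$. Take a real $h\in C_c^\infty$ with positive mean, and put $\rho_\pm=h\pm C(\nabla)h$. Then
$$\hat\rho_\pm(kv)=(1\pm i^nk^n)\,\hat h(kv),$$
so the correlations agree. However, $\hat\rho_+-\hat\rho_-=2i^nC\hat h$ has a nonzero term of degree $n$. ∎

### E. Proof of Theorem 4

We use two standard facts [22]. The first is Rellich's lemma: a radiating solution outside a disc vanishes if its far field does. The second is that (9) is uniquely solvable for every $k>0$, by Rellich's lemma, unique continuation and the Fredholm alternative. The solution is analytic in $k$, because the integral operator is.

Let $F^\rho=f^\rho_\pi$ be the forward amplitude. Multiply (9) by $\rho\bar u$, integrate, and take imaginary parts. Since $\operatorname{Im}\Phi_k(x)=\frac1{8\pi}\int_0^{2\pi}e^{ik\,e_\theta\cdot x}d\theta$, we obtain the optical theorem
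$$\operatorname{Im}F^\rho(k)=\frac{k^2}{8\pi}\int_0^{2\pi}|f^\rho_\theta(k)|^2\,d\theta. \tag{15}$$

The correlations are real analytic in $(\theta,\theta',k)$, so $d^\rho=d^\sigma$ for all angles and all $k>0$. Hence $|F^\rho|=|F^\sigma|$, and (15) gives $\operatorname{Im}F^\rho=\operatorname{Im}F^\sigma$. By analyticity, either $F^\rho\equiv F^\sigma$ or
$$\operatorname{Re}F^\rho+\operatorname{Re}F^\sigma\equiv0. \tag{16}$$

We examine (16) as $k\to0$. On a disc containing the support, the integral operator in (9) has $L^2$ norm $O(k^2|\log k|)$. With $m_\rho=\int\rho$, the Neumann series gives
$$F^\rho=m_\rho+k^2\iint e^{ik(x_1-y_1)}\Phi_k(x-y)\rho(x)\rho(y)\,dx\,dy+O(k^4\log^2k).$$
Uniformly on bounded sets, $2\pi\Phi_k(x)=-\log(k|x|)+c_*+o(1)$, where $c_*$ is an absolute complex constant. Therefore
$$\operatorname{Re}F^\rho=m_\rho+\frac{k^2}{2\pi}\left[m_\rho^2\Big(\log\frac1k+\operatorname{Re}c_*\Big)+E(\rho)\right]+o(k^2),$$
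where $E(\rho)=-\iint\log|x-y|\,\rho(x)\rho(y)\,dx\,dy$.

If (16) holds, comparing terms gives successively $m_\rho+m_\sigma=0$, then $m_\rho^2+m_\sigma^2=0$, and then $E(\rho)+E(\sigma)=0$. For a contrast of mean zero,
$$E(\rho)=\frac1{2\pi}\int\frac{|\hat\rho(\xi)|^2}{|\xi|^2}\,d\xi.$$
So (16) forces $\rho=\sigma=0$, and $F^\rho\equiv F^\sigma$ in all cases.

Where $F^\rho(k)\neq0$, dividing $d_{\theta,\pi}=f_\theta\overline F$ by $\overline F$ gives $f^\rho_\theta=f^\sigma_\theta$. Where $F^\rho(k)=0$, both far fields vanish by (15). ∎

### F. Proof of Theorem 5

*Step 1: Complex wavenumbers.* Let $\operatorname{Im}k>0$. A solution of the homogeneous version of (9) decays exponentially and satisfies
$$\int|\nabla u|^2=k^2\int(1+\rho)|u|^2.$$
Since $k^2\notin[0,\infty)$, it is zero. For real $k$, we have $\Phi_{-k}=\overline{\Phi_k}$. So $u$ and $f^\rho_\theta$ are holomorphic in $k$ near $\{\operatorname{Im}k\ge0\}\setminus\{0\}$, and $F^\rho(-k)=\overline{F^\rho(k)}$ for real $k\neq0$.

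Put $w_\rho=e^{ikx_1}u$ and $\psi=\rho w_\rho$. Then
$$F^\rho=\int\psi,\qquad w_\rho=1+k^2\,\Psi_1*\psi,\qquad\text{where }\Psi_\tau=e^{i\tau kx_1}\Phi_k. \tag{17}$$
For $\operatorname{Im}k>0$ and $0<\tau<1$, the kernel $\Psi_\tau$ is integrable, and
$$k\hat\Psi_\tau(\xi)=\left(|\xi|^2/k-2\tau\xi_1-(1-\tau^2)k\right)^{-1}$$
has positive imaginary part. By Plancherel's theorem, $\operatorname{Im}\big(k\int\bar\psi\,(\Psi_\tau*\psi)\big)\ge0$. Since $\psi$ has compact support, this persists at $\tau=1$.

Multiplying the equation for $w_\rho$ by $\bar\psi/k$ and integrating, we get
$$\frac{\overline{kF^\rho}}{|k|^2}=\frac1k\int\rho|w_\rho|^2-k\int\bar\psi\,(\Psi_1*\psi).$$
The first integral is positive, since $\psi=0$ would give $w_\rho=1$ and $\rho=0$. Thus $\operatorname{Im}(kF^\rho)>0$. Consequently,
$$M_\rho(k)=-\frac1{kF^\rho(k)}$$
maps the upper half-plane holomorphically into itself. It has the Nevanlinna representation [23]
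$$M_\rho(k)=\alpha_\rho+\beta_\rho k+\int_{\mathbb R}\left(\frac1{t-k}-\frac t{1+t^2}\right)d\mu_\rho(t). \tag{18}$$
Here $\alpha_\rho$ is real, $\beta_\rho=\lim_{s\to\infty}M_\rho(is)/(is)$, and $\mu_\rho\ge0$ integrates $(1+t^2)^{-1}$. On an open interval to which $M_\rho$ extends continuously, $d\mu_\rho=\pi^{-1}\operatorname{Im}M_\rho\,dt$. The same statements hold for $\sigma$.

*Step 2: Consequences of the data.* For each $k\in I$, the two far fields are proportional on the arc. So $f^\rho_{\theta'}f^\sigma_\theta=f^\sigma_{\theta'}f^\rho_\theta$ there, and everywhere by analyticity. Taking $\theta'=\pi$ gives
$$F^\rho f^\sigma_\theta=F^\sigma f^\rho_\theta. \tag{19}$$
Let $B$ be a closed disc containing both supports. Rellich's lemma and (19) give $F^\rho(w_\sigma-1)=F^\sigma(w_\rho-1)$ outside $B$ for $k>0$. Continuing in $k$, we obtain
$$M_\sigma\,(1-w_\sigma)=M_\rho\,(1-w_\rho)\quad\text{outside }B,\qquad\operatorname{Im}k>0. \tag{20}$$

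Let $Z$ consist of $0$ and the real zeros of $F^\rho F^\sigma$. This set is closed and countable. For positive $k\notin Z$, (15) gives
$$\operatorname{Im}M_\rho(k)=\frac k{8\pi}\int_0^{2\pi}\left|\frac{f^\rho_\theta}{F^\rho}\right|^2d\theta.$$
By (19), this equals $\operatorname{Im}M_\sigma(k)$. Both functions are even in $k$, so $\mu_\rho=\mu_\sigma$ on $\mathbb R\setminus Z$.

Let $\lambda_\rho$ and $\lambda_\sigma$ be the restrictions of these measures to $Z$. The atoms of $\mu_\rho$ can lie only at $0$ and at real zeros of $F^\rho$. By (15), the positive zeros are nonscattering wavenumbers. Hence $\lambda_\rho$ has finite support.

*Step 3: The shadow estimate.* Let $k=is$ with $s>0$. Then $u$ is real and solves
$$-\nabla^2u+s^2(1+\rho)u=0,$$
and $u-e^{sx_1}$ tends to zero at infinity. The maximum principle gives $u\ge0$. Since $\Phi_{is}>0$, (9) then gives $u\le e^{sx_1}$. Thus $0\le w_\rho\le1$.

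We claim that there are a point $x^0\notin B$ and a number $\delta>0$ such that
$$w_\rho(x^0)\le e^{-\delta s}\quad\text{for all large }s. \tag{21}$$
Choose an open square $S$, with sides parallel to the axes, on which $\rho$ exceeds a positive constant. Choose $x^0\notin B$ directly to the left of its center.

Take a nonnegative $\chi(x)=\chi_1(x_1)\chi_2(x_2)$ in $C_c^\infty$ with $\chi(x^0)=1$. We require $\chi_2$ to be supported in the vertical range of $S$, and $\chi_1$ to decrease only in the horizontal range of $S$. Then $\partial_1\chi\ge0$ outside $S$. Let the disc $\{|x|<R\}$ contain the support of $\chi$, and put
$$\varphi=x_1+\eta(R-x_1)-\varepsilon\chi,\qquad\eta=\varepsilon^{3/2}.$$
For a fixed, sufficiently small $\varepsilon>0$, we have $2R\eta\le\varepsilon/2$ and
$$|\nabla\varphi|^2=(1-\eta)^2+\varepsilon^2|\nabla\chi|^2-2\varepsilon(1-\eta)\partial_1\chi\le1-\eta+\rho.$$
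It follows that, for large $s$,
$$\left(-\nabla^2+s^2(1+\rho)\right)e^{s\varphi}\ge(\eta s^2-s\nabla^2\varphi)\,e^{s\varphi}\ge0.$$
On $|x|=R$, we have $u\le e^{sx_1}\le e^{s\varphi}$. The maximum principle gives $u\le e^{s\varphi}$ in the disc. Hence $w_\rho(x^0)\le e^{s(2R\eta-\varepsilon)}$, which proves (21) with $\delta=\varepsilon/2$. After decreasing $\delta$, the same estimate holds for $\sigma$ at a point of its own.

*Step 4: Conclusion.* Since $F^\rho(is)>0$, we can write $M_\rho(is)=iy_\rho(s)$ with $y_\rho>0$, and similarly for $\sigma$. By (18), both $y_\rho$ and $y_\sigma$ are $O(s)$. Evaluating (20) at the two shadow points gives
$$y_\sigma\ge(1-e^{-\delta s})\,y_\rho,\qquad y_\rho\ge(1-e^{-\delta s})\,y_\sigma.$$
Therefore
$$M_\sigma(is)-M_\rho(is)=O(se^{-\delta s}). \tag{22}$$
In particular, $\beta_\sigma=\beta_\rho$. Taking imaginary parts in (18) and using Step 2, we get
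$$\int\frac{d\lambda_\sigma}{t^2+s^2}-\int\frac{d\lambda_\rho}{t^2+s^2}=O(e^{-\delta s}). \tag{23}$$

We show by induction on $j\ge0$ that $\int t^{2j}d\lambda_\sigma=\int t^{2j}d\lambda_\rho$. Assume this for all smaller indices, and insert
$$\frac1{t^2+s^2}=\sum_{l<j}\frac{(-t^2)^l}{s^{2l+2}}+\frac{(-t^2)^j}{s^{2j}(t^2+s^2)}$$
into (23). The first $j$ terms cancel, and we are left with
$$\int\frac{s^2t^{2j}}{t^2+s^2}\,d\lambda_\sigma-\int\frac{s^2t^{2j}}{t^2+s^2}\,d\lambda_\rho=O(s^{2j+2}e^{-\delta s}).$$
Monotone convergence as $s\to\infty$ completes the induction.

Since $\lambda_\rho$ has finite support, these moments grow at most exponentially in $j$. So $\lambda_\sigma$ is finite and has bounded support. By (18), $M_\sigma-M_\rho$ equals a constant plus $\int(t-k)^{-1}d(\lambda_\sigma-\lambda_\rho)$, and it therefore extends holomorphically to $k=\infty$. By (22), all its Taylor coefficients there vanish.

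Thus $M_\sigma=M_\rho$ and $F^\sigma=F^\rho$. Now (19) gives $f^\sigma_\theta=f^\rho_\theta$ away from the isolated zeros of $F^\rho$, and continuity gives it for all $k>0$. ∎
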